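# Stopping the Inner Loop of Preconditioned SVRG: Only the Geometric Law Is Safe

Claude

*Autonomous unpublished manuscript*

## Abstract

Preconditioned SVRG meets a scaled proximal subproblem at every step, and solves it approximately by a few inner iterations. One proximal gradient iteration gives ordinary SVRG, infinitely many give exact preconditioning, and both methods converge. We ask what happens in between. We prove that with a random number $N$ of proximal gradient iterations, the method converges on all problems, at step sizes of the usual order, *if and only if $N$ is geometric*. A geometric law of any mean gives linear rates for both SVRG and Katyusha X. Every other law can diverge on a problem with three variables and three strongly convex quadratic components. So can every fixed number $p\ge2$ of iterations, with or without momentum. We also find the largest relative error that SVRG tolerates. It has order $1/\min\{\kappa,\sqrt m\}$, where $\kappa$ is the preconditioned condition number and $m$ is the epoch length. This yields matching upper and lower bounds on the length of a fixed inner loop.

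## 1. Introduction

Many learning tasks lead to the minimization of a regularized finite sum,
$$F(x)=f(x)+\psi(x)=\frac1n\sum_{i=1}^nf_i(x)+\psi(x).\tag{1.1}$$
Here $f$ is strongly convex, the $f_i$ are smooth but need not be convex, and $\psi$ is convex with a cheap Euclidean proximal map. Preconditioning by a matrix $M\succ0$ replaces that map by a subproblem with no closed-form solution.

Liu, Feng and Yin (2019) proposed to spend a fixed number $p$ of inner iterations on each subproblem. They called the resulting versions of SVRG and Katyusha X *iPreSVRG* and *iPreKatX*. Their theory takes $p$ above a threshold that grows with the condition number of $M$, while their experiments with nondiagonal $M$ use $p=20$. The choice $p=1$ also converges, because it removes the preconditioner. It is therefore natural to expect that every $p$ works, and that a small $p$ only weakens the preconditioning. This paper shows that the expectation is false, and determines which inner-loop lengths do work.

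### 1.1. Related Work

SVRG is due to Johnson and Zhang (2013), and its proximal form to Xiao and Zhang (2014). Allen-Zhu (2018) analyzed it for nonconvex components and accelerated it, obtaining Katyusha X. Both of his analyses use exact proximal steps.

With exact gradients, truncating the inner loop is harmless. Lee and Wright (2019) show that any fixed number of steps of a linearly convergent inner solver suffices, given a sufficient-decrease test. Truncating proximal gradient is also harmless when $\psi=0$, since it then applies a fixed polynomial preconditioner. The failure found here needs gradient noise and a nonlinear proximal map together.

The stochastic results we know give sufficient conditions on the inner accuracy. Write $\chi$ for the condition number of $M$. Liu et al. (2019) prescribe $O(\sqrt\chi\log(\kappa\chi))$ steps of restarted FISTA. Mai and Johansson (2019) use $O(\sqrt\chi\log\chi)$ steps in a different method, with convex components, minibatches of order $\sqrt\kappa$, and a warm start built from the previous subproblem. Inexact variance-reduced steps also appear in Wang and Zhang (2017), Sun, Frangella and Udell (2025), and Lu and Xiao (2026). We know of no earlier necessary condition on the inner loop of iPreSVRG.

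Several of our tools are borrowed. Geometric *epoch* lengths were introduced as a proof device by Lei and Jordan (2017). Telescoping distances across an inner loop underlies gradient sliding (Lan, 2016). Our passage from an epoch inequality to a rate follows Allen-Zhu (2018) and Hannah et al. (2018). The debiasing in Remark 3 is that of Rhee and Glynn (2015), which Asi et al. (2021) applied to proximal points.

### 1.2. Our Contributions

1. We stop the inner loop with probability $1/p$ after each proximal gradient step. For **every** $p\ge1$, iPreSVRG and iPreKatX then have the rates of the exact methods with condition number $\kappa(1+(\chi-1)/p)$. No accuracy condition is needed.
2. We prove that no other law for the number of proximal gradient steps is safe. No fixed number $p\ge2$ of steps is safe either, for any momentum coefficients in $[0,1]$.
3. We determine, up to an absolute constant, the relative error that iPreSVRG tolerates. At the usual step size, a fixed inner loop needs order $\sqrt\chi\log\min\{\kappa,\sqrt m\}$ steps once this minimum is large relative to $\chi$, and that many suffice.

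## 2. Preliminaries and Assumptions

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_M^2=x^TMx$. The minimizer of $F$ is $x^*$, and $F^*=F(x^*)$.

**Assumption 1.** In (1.1):

1. $\|\nabla f_i(x)-\nabla f_i(y)\|_{M^{-1}}\le L\|x-y\|_M$ for all $i,x,y$.
2. $f$ is $\sigma$-strongly convex under $\|\cdot\|_M$, with $\sigma>0$.
3. $\psi$ is proper, closed and convex, and the initial point $x^0$ lies in its domain.

The constants $L$ and $\sigma$ need not be the best possible. Scaling $M$ and the step size $\eta$ together changes nothing, so we normalize $\lambda_{\max}(M)=1$. Put
$$\kappa=\frac L\sigma,\qquad \chi=\frac1{\lambda_{\min}(M)},\qquad Q=I-M,\qquad \bar q=1-\frac1\chi,\qquad h=\eta L.$$
Thus $0\preceq Q\preceq\bar qI$. For a mean epoch length $m$, define
$$\Theta=\max\{1,\min\{\kappa,mh\}\}.$$
The usual step size has $h\asymp m^{-1/2}$, and then $\Theta\asymp\min\{\kappa,\sqrt m\}$.

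**Definition 1.** A random variable $N\in\{1,2,\dots,\infty\}$ is *geometric with mean* $p\in[1,\infty]$ if $\mathbb P(N>j)=(1-1/p)^j$ for all $j\ge1$.

The only deterministic geometric variables are $N=1$ and $N=\infty$.

## 3. Proposed Algorithms

We keep the outer methods of Liu et al. (2019) and change only how the inner loop stops. Given a point $w$ and a gradient estimate $g$, the subproblem is
$$\bar w=\arg\min_y\Big\{\psi(y)+\frac1{2\eta}\|y-w\|_M^2+\langle g,y\rangle\Big\}.\tag{3.1}$$

> **Algorithm 1 (iPreSVRG).** For $k=0,1,\dots$:
>
> 1. Draw $D$ with $\mathbb P(D=t)=\pi_t:=\frac1m(1-\frac1m)^t$, $t\ge0$. Set $w_0=x^k$.
> 2. For $t=0,\dots,D$, draw $i_t$ uniformly and form $g_t=\nabla f(w_0)+\nabla f_{i_t}(w_t)-\nabla f_{i_t}(w_0)$. Let $w_{t+1}$ be the output of the inner solver on $(w_t,g_t)$.
> 3. Set $x^{k+1}=w_{D+1}$.

> **Algorithm 2 (iPreKatX).** Set $y^{-1}=y^0=x^0$. For $k=0,1,\dots$, put
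> $$x^{k+1}=\frac{\frac32y^k+\frac12x^k-(1-\tau)y^{k-1}}{1+\tau},$$
> and obtain $y^{k+1}$ by one epoch of Algorithm 1 started at $x^{k+1}$.

For $\tau=1/2$, Algorithm 2 coincides with Algorithm 1.

Fix momentum coefficients $\beta_j\in[0,1]$. For any sequence $(y_j)$, write
$$\hat y_j=y_{j-1}+\beta_j(y_{j-1}-y_{j-2}).$$

> **Procedure 1 (inner solver).** Set $y_{-1}=y_0=w$. For $j=1,\dots,N$, compute
> $$y_j=\operatorname{prox}_{\eta\psi}\big(w-\eta g+Q(\hat y_j-w)\big).$$
> Return $y_N$.

This is proximal gradient with momentum on (3.1), with the standard step size $\eta/\lambda_{\max}(M)$. We study two families.

- **Type I.** All $\beta_j=0$, and $N$ is drawn independently at each call from a fixed law on $\{1,2,\dots,\infty\}$. Each step is a Euclidean $\bar q$-contraction with fixed point $y_\infty:=\bar w$.
- **Type II.** $N=p$ is fixed, and the $\beta_j\in[0,1]$ are arbitrary fixed numbers. This includes FISTA, with or without periodic restarts.

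Our proposal is Type I with geometric $N$. It costs one coin flip per inner step and no extra memory.

## 4. Main Theory

This section states the results. Their proofs are in the appendices.

**Definition 2.** An inner solver is *safe* for $\chi$ if there is $\theta>0$ with the following property. On every problem satisfying Assumption 1 with this $\chi$, Algorithm 1 has $\mathbb E\|x^k-x^*\|\to0$ whenever $m\ge2$ and $0<h\le\theta/\sqrt m$.

A solver *fails* at $(\chi,\kappa,m,h)$ if some problem with these parameters has $\mathbb E\|x^k-x^*\|=\infty$ for every $k\ge1$.

Safety is a weak requirement: it asks for no rate, and $\theta$ may depend on $\chi$ and on the solver.

We first show that a geometric inner loop behaves, in expectation, like an exact step in a shifted metric.

**Lemma 1.** *Take a Type I solver with $N$ geometric of mean $p$, and let $P=M+Q/p$. For all $w$, $g$ and $u\in\operatorname{dom}\psi$, its output $y$ satisfies*
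$$2\eta\,\mathbb E[\langle g,y-u\rangle+\psi(y)-\psi(u)]\le\|w-u\|_P^2-\mathbb E\|y-u\|_P^2-\mathbb E\|y-w\|_M^2.$$

**Theorem 1.** *Under Assumption 1, use the solver of Lemma 1 with any $p\in[1,\infty]$. Let $m\ge2$, $h\le1/(2\sqrt m)$ and $\sigma_p=\sigma/(1+(\chi-1)/p)$. Then Algorithm 1 satisfies*
$$\mathbb E[F(x^k)-F^*]\le\Big(2+\frac1{m\eta\sigma_p}\Big)\Big(1+\frac{m\eta\sigma_p}2\Big)^{-k}(F(x^0)-F^*).$$
*With $\tau=\frac12\min\{1,\sqrt{m\eta\sigma_p}\}$, Algorithm 2 satisfies*
$$\mathbb E[F(y^k)-F^*]\le2(1+\tau)^{-k}(F(x^0)-F^*).$$

For example, take $m=n$ and $h=1/(2\sqrt n)$. Algorithm 2 then reaches relative accuracy $\epsilon$ with
$$O\Big(\big(n+n^{3/4}\sqrt{\kappa(1+\chi/p)}\big)\log\frac1\epsilon\Big)$$
component gradients in expectation.

We now turn to the converse. Define the scalar response of a solver by
$$\nu_{-1}=\nu_0=0,\qquad \nu_j(q)=1+q\hat\nu_j(q),\qquad a(q)=\mathbb E\,\hat\nu_N(q).$$
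When $\psi=0$, the mean step is $-\eta(I+Qa(Q))g$. A geometric law has $a(q)=r/(1-rq)$ with $r=1-1/p$, which solves the Riccati equation
$$a'=a^2.\tag{4.1}$$
The next lemma shows that any violation of (4.1) can be turned into divergence. Let $A=\chi$ for Type I and $A=3p\sqrt\chi$ for Type II.

**Lemma 2.** *Take a solver of either type, and let $\chi>1$, $q_0\in(0,\bar q)$ and $0<\varepsilon\le10^{-4}A^{-2}$. Put $q_1=q_0+\varepsilon(\bar q-q_0)$ and suppose that*
$$\Delta:=a(q_1)-a(q_0)-(q_1-q_0)a(q_0)a(q_1)\ne0.$$
*Then the solver fails whenever $m\ge2$, $h\le1/\sqrt m$ and*
$$\Theta\ge\Theta_0:=\frac{480\,\chi A}{\varepsilon^2\sqrt{q_0(\bar q-q_0)}\,|\Delta|}.$$

**Theorem 2.** *Fix any $\chi>1$. A Type I solver is safe if and only if $N$ is geometric. A Type II solver is safe if and only if $p=1$.*

*For each unsafe solver there are a matrix $M\in\mathbb R^{3\times3}$, strongly convex quadratics $f_1,f_2,f_3$, a convex function $\psi_0$ and a point $x^0\ne x^*$ with the following property. Given $\theta>0$, $\Gamma>1$ and $\delta\in(0,1)$, take $\eta=\theta/(\sqrt mL)$ and $\psi=\psi_0/\eta$. For all sufficiently large $m$ and every $k\ge1$,*
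$$\mathbb E\|x^k-x^*\|=\infty,\qquad \mathbb P\big(\|x^k-x^*\|\ge\Gamma^k\|x^0-x^*\|\big)\ge(1-\delta)^k.$$
*The probability bound also holds when every epoch has exactly $m$ steps.*

**Remark 1.** The probability bound shows that the blow-up is not caused by rare long epochs. Over any fixed number of epochs, it occurs in almost all runs when $m$ is large. We make no claim about the almost-sure limit as $k\to\infty$.

A fixed inner loop must therefore lengthen as $\Theta$ grows. To see how fast, we need the right error tolerance. Let $\bar w_{t+1}$ solve (3.1) for $(w_t,g_t)$, and put $e_{t+1}=w_{t+1}-\bar w_{t+1}$.

**Theorem 3.** *Under Assumption 1, let $m\ge9$ and $h\le1/(6\sqrt m)$. Use any inner solver that satisfies, conditionally on the past and on $i_t$,*
$$\|\mathbb Ee_{t+1}\|_M\le c\|\bar w_{t+1}-w_t\|_M,\qquad \mathbb E\|e_{t+1}\|_M^2\le\tfrac18\|\bar w_{t+1}-w_t\|_M^2.\tag{4.2}$$
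*If $c\le1/(16\Theta)$, then Algorithm 1 satisfies*
$$\mathbb E\|x^k-x^*\|_M^2\le\frac4\sigma\Big(1-\frac{m\eta\sigma}{21(1+m\eta\sigma)}\Big)^k(F(x^0)-F^*).$$

**Theorem 4.** *Let $m\ge9$ and $h\le1/(6\sqrt m)$.*

1. *Let $\chi>1$. Exactly $p$ proximal gradient steps satisfy the hypotheses of Theorem 3 if $\bar q^{-p}\ge16\sqrt\chi\,\Theta$. They fail if $p\ge2$ and $10^{16}\chi^9\sqrt p\,\bar q^{-p}\le\Theta$.*
2. *FISTA, run for $\lceil\log_4(16\Theta)\rceil$ restart cycles of $\lceil8\sqrt\chi\rceil$ steps each, satisfies the hypotheses of Theorem 3. For $\chi\ge2$, every Type II solver fails if*
$$2\le p\le\frac{\sqrt\chi}{55}\,(\ln\Theta-21\ln\chi-54).$$
3. *There is an absolute constant $C$ such that, whenever $\Theta\ge C$, the following holds for some $\chi\le2$. Two proximal gradient steps satisfy (4.2) with $c\le C/\Theta$ on every problem, and they fail.*

For fixed $\chi$, part 1 locates the threshold for proximal gradient at
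$$p=\frac{\ln\Theta}{\ln(1/\bar q)}+O(\ln\ln\Theta).$$
Part 2 shows that restarted FISTA has the optimal order $\sqrt\chi\ln\Theta$ among Type II solvers with $p\ge2$, once $\Theta$ exceeds a fixed power of $\chi$. Part 3 shows that Theorem 3 is sharp up to a constant.

**Remark 2.** Liu et al. (2019) measure the relative error $c$ in the optimality residual, and state convergence under $64\kappa c^2\le1$. Their proof also needs $2L\eta^2-\eta+8c^2/\sigma\le0$ at the step size in use, which forces $8c^2\le\eta\sigma$.

For $h\asymp m^{-1/2}$, that argument allows $c$ of the order of the geometric mean of $1/\kappa$ and $1/\sqrt m$. Theorem 3 allows their maximum.

The example in part 3 also has relative residual at most $C/\Theta$ (Appendix E). Taking $\Theta=\kappa$ large shows that a residual bound with $64\kappa c^2\le1$ does not by itself imply convergence. This does not refute their theorem for their explicit formula $c(p)$, which overestimates the error.

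**Remark 3.** Randomization removes the logarithm in part 2. Let $Y_j$ be the iterate after $j$ restart cycles, so that $\|Y_j-\bar w\|_M\le4^{-j}\|w-\bar w\|_M$ (Appendix E). Draw $J\ge3$ with $\mathbb P(J=j)=2^{2-j}$ and return
$$Y_2+2^{J-2}(Y_J-Y_{J-1}).$$
Its mean is $\bar w$, and its relative variance is at most $\sum_{j\ge3}2^{j-2}\cdot25\cdot16^{-j}<1/8$. So Theorem 3 applies with $c=0$, at a mean cost of $4\lceil8\sqrt\chi\rceil$ steps.

## 5. A Divergent Example

One construction gives all our negative results. Take $q_0,\varepsilon,\Delta$ as in Lemma 2, and write $x=(s,z)\in\mathbb R\times\mathbb R^2$. Set
$$v=(v_0,v_1,0)=\big(\sqrt{q_0},\sqrt{\bar q-q_0},0\big),\qquad M=I-vv^T,$$
$$\rho=\frac{\varepsilon v_0v_1|\Delta|}{15},\qquad \mu=\frac\rho{16A}.$$
With $\varsigma=-\operatorname{sign}\Delta$, let
$$b_1=\tfrac\varsigma5(2,0),\qquad b_2=\tfrac\varsigma5(-1,4),\qquad b_3=\tfrac\varsigma5(-1,-4).$$
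For $\Lambda\in\{1,1/\mu\}$, define
$$f_i(s,z)=\frac\mu2s^2+s\langle b_i,z\rangle+\frac\Lambda2\|z\|^2,\qquad \eta\psi(s,z)=\frac{\|z\|_1^2+(1-2\varepsilon)\|z\|^2}{4\varepsilon}.\tag{5.1}$$

The $b_i$ sum to zero and have norm below one, and $\mu<1$ (Appendix C). Hence $x^*=0$, and Assumption 1 holds with $L=2\chi\Lambda$ and any $\sigma\in(0,\mu]$. For $\Lambda=1/\mu$, every $f_i$ is strongly convex. We start at $x^0=(-1,0,0)$.

The proximal map leaves $s$ unchanged and acts on $z$ by
$$\Pi(\zeta)=\arg\min_z\Big\{\frac{\|z\|_1^2+\|z\|^2}{4\varepsilon}-\langle\zeta,z\rangle\Big\}.$$
The optimality conditions give
$$\|\Pi(\zeta)\|\le\varepsilon\|\zeta\|,\qquad \Pi(\zeta)=\begin{cases}(\varepsilon\zeta_1,0)&\text{if }|\zeta_2|\le|\zeta_1|/2,\\(0,\varepsilon\zeta_2)&\text{if }|\zeta_1|\le|\zeta_2|/2.\end{cases}\tag{5.2}$$

The mechanism is as follows. Once $s$ has moved a distance $u$ from the snapshot, SVRG injects the zero-mean noise $ub_i$ into $z$. By (5.2), only sample 1 excites $z_1$, and the preconditioner couples $z_1$ back to $s$. If (4.1) holds, the effects of exciting and relaxing $z_1$ cancel in expectation. Otherwise they leave a drift proportional to $u$, which increases $u$ and with it the noise.

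## 6. Conclusions and Future Work

Ordinary SVRG and exactly preconditioned SVRG are the endpoints of the geometric family, and that family contains all safe laws for a proximal gradient inner loop. A fixed loop of length at least two must grow logarithmically with $\Theta$.

Our lower bounds are worst-case statements with large, unoptimized constants, and the regularizer in (5.1) is scaled with the step size. They do not predict failure in the experiments of Liu et al. (2019). Three questions remain: (a) Can the same blow-up occur with a plain $\ell_1$ penalty? (b) What is the sharp tolerance of iPreKatX when $\tau<1/2$? (c) Does (4.1) also characterize the safe solvers that combine momentum with random stopping?

## A. Proof of Lemma 1

The definition of $y_j$ says that
$$M(w-y_j)+Q(y_{j-1}-y_j)-\eta g\in\eta\,\partial\psi(y_j).$$
Apply the subgradient inequality. Then use $2\langle x-y,y-u\rangle=\|x-u\|^2-\|y-u\|^2-\|x-y\|^2$ for the forms $M$ and $Q$, and drop the term $-\|y_j-y_{j-1}\|_Q^2$. This gives
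$$\begin{aligned}2\eta[\langle g,y_j-u\rangle+\psi(y_j)-\psi(u)]\le{}&\|w-u\|_M^2-\|y_j-u\|_M^2-\|y_j-w\|_M^2\\&+\|y_{j-1}-u\|_Q^2-\|y_j-u\|_Q^2.\end{aligned}$$
For $p=\infty$, the same argument applies to $\bar w$, without the $Q$-terms.

For $p<\infty$, set $j=N$ and take expectations, noting that the $y_j$ are bounded. The variable $N-1$ equals zero with probability $1/p$, and conditionally on being positive it has the law of $N$. The $Q$-terms therefore have mean
$$\frac1p\big(\|w-u\|_Q^2-\mathbb E\|y_N-u\|_Q^2\big).\qquad\square$$

## B. Proof of Theorem 1

In this and the later appendices, we define $w_t$ for all $t\ge0$, independently of $D$.

**Lemma 3.** *Use the solver of Lemma 1. If $u\in\operatorname{dom}\psi$ is determined before $i_t$ is drawn, then for every $\alpha>0$,*
$$\begin{aligned}2\eta\,\mathbb E[F(w_{t+1})-F(u)]\le\mathbb E\big[&\|w_t-u\|_P^2-\|w_{t+1}-u\|_P^2-\eta\sigma\|w_t-u\|_M^2\\&-(1-h-\alpha)\|w_{t+1}-w_t\|_M^2+\tfrac{h^2}\alpha\|w_t-w_0\|_M^2\big].\end{aligned}$$

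*Proof.* Write $w=w_t$, $y=w_{t+1}$ and $\xi=g_t-\nabla f(w)$. Smoothness and strong convexity give
$$F(y)-F(u)\le\langle g_t,y-u\rangle+\psi(y)-\psi(u)+\langle\xi,u-y\rangle+\tfrac L2\|y-w\|_M^2-\tfrac\sigma2\|w-u\|_M^2.$$
Conditionally on the past, $\mathbb E\xi=0$ and $\mathbb E\|\xi\|_{M^{-1}}^2\le L^2\|w-w_0\|_M^2$. Hence
$$2\eta\,\mathbb E\langle\xi,u-y\rangle=2\eta\,\mathbb E\langle\xi,w-y\rangle\le\alpha\,\mathbb E\|y-w\|_M^2+\tfrac{h^2}\alpha\|w-w_0\|_M^2.$$
Now apply Lemma 1. $\square$

*Proof of Theorem 1.* All norms and inner products in this proof are those of $P$. Since $Q\preceq(\chi-1)M$, we have $M\preceq P$ and $\sigma M\succeq\sigma_pP$.

**One epoch.** Condition on the start $x=w_0$ of an epoch, and let $y=w_{D+1}$. Put $V_t=\mathbb E\|w_t-u\|^2$ and $R_t=\mathbb E\|w_t-x\|^2$. Lemma 3 with $\alpha=1/2$ gives
$$2\eta\,\mathbb E[F(w_{t+1})-F(u)]\le(1-\eta\sigma_p)V_t-V_{t+1}+\frac{R_t}{2m}.\tag{B.1}$$
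Since $F\ge F^*$ and $R_t\le\frac32V_t+3V_0$, this implies $V_t=O((1+\frac3{4m})^t)$. So the sums against $\pi_t$ below converge.

Average (B.1) with weights $\pi_t$, using
$$\sum_t\pi_tX_t=\frac{X_0}m+\Big(1-\frac1m\Big)\sum_t\pi_tX_{t+1}.$$
With $T=m\eta$ and $m\ge2$, we get
$$\mathbb E[F(y)-F(u)]\le\mathbb E\Big[\frac{\|x-u\|^2-\|y-u\|^2}{2T}+\frac{\|y-x\|^2}{4T}-\frac{\sigma_p}4\|y-u\|^2\Big].\tag{B.2}$$

**Algorithm 1.** Add (B.2) at $u=x$ to $1+T\sigma_p$ times (B.2) at $u=x^*$. The terms in $\|y-x\|^2$ cancel. For
$$\Psi(x)=F(x)-F^*+\frac{1+T\sigma_p}{2T}\|x-x^*\|^2,$$
the sum implies $(1+T\sigma_p/2)\,\mathbb E\Psi(y)\le\Psi(x)$. The first claim follows from $\|x^0-x^*\|^2\le2(F(x^0)-F^*)/\sigma_p$.

**Algorithm 2.** Put $G=(x^{k+1}-y^{k+1})/T$, $z^0=x^0$ and
$$z^{k+1}=\frac{z^k-TG/(2\tau)+\tau y^{k+1}}{1+\tau}.$$
Substitution shows by induction that $x^{k+1}=\tau z^k+(1-\tau)y^k$.

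The expression in brackets in (B.2) equals $\langle G,x-u\rangle-\frac T4\|G\|^2-\frac{\sigma_p}4\|y-u\|^2$. Combine the choices $u=x^*$ and $u=y^k$ with weights $\tau$ and $1-\tau$:
$$\begin{aligned}&\mathbb E[F(y^{k+1})-F^*]-(1-\tau)(F(y^k)-F^*)\\&\qquad\le\mathbb E\big[\tau\langle G,z^k-x^*\rangle-\tfrac T4\|G\|^2-\tfrac{\tau\sigma_p}4\|y^{k+1}-x^*\|^2\big].\end{aligned}$$
Convexity of the squared norm gives
$$\tfrac{\tau^2(1+\tau)}T\|z^{k+1}-x^*\|^2\le\tfrac{\tau^2}T\|z^k-x^*\|^2-\tau\langle G,z^k-x^*\rangle+\tfrac T4\|G\|^2+\tfrac{\tau^3}T\|y^{k+1}-x^*\|^2.$$
Add these, and use $\tau^2/T\le\sigma_p/4$ and $1-\tau\le1/(1+\tau)$. The potential
$$F(y^k)-F^*+\frac{\tau^2(1+\tau)}T\|z^k-x^*\|^2$$
then contracts in expectation by $1/(1+\tau)$. Its initial value is at most $2(F(x^0)-F^*)$. $\square$

## C. Proofs of Lemma 2 and Theorem 2

We first bound the scalar recursion, and then analyze one epoch on (5.1).

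**Lemma 4.** *Let $q\in[0,\bar q]$ and $1\le j\le N$. Then $\nu_j(q)\ge1/2$. If $\phi_{-1}=\phi_0=0$ and $\phi_l=c_l+q\hat\phi_l$ for $l\ge1$, then*
$$|\phi_j|,\ |\hat\phi_j|\le A\sup_{l\le j}|c_l|.$$

*Proof.* For Type I, both claims follow by summing a geometric series.

For Type II, consider a homogeneous step $r_j=q\hat r_j$, and put $d_j=r_j-r_{j-1}$. The step reads $(1-q)r_j+qd_j=q\beta_jd_{j-1}$. Multiplying by $2d_j$ gives
$$(1-q)(r_j^2-r_{j-1}^2)+2qd_j^2\le q(d_j^2+d_{j-1}^2).$$
So the energy $\mathcal E_j=(1-q)r_j^2+qd_j^2$ does not increase.

A unit impulse has energy one, so its response is bounded by $\sqrt\chi$. Superposing at most $p$ impulses gives $|\phi_j|\le p\sqrt\chi\sup|c_l|$, and extrapolation costs at most a factor of three.

Finally, $r_j=1-(1-q)\nu_j$ is homogeneous with $\mathcal E_1=q(1-q)$. Thus $r_j\le\sqrt q$, and $\nu_j\ge1/(1+\sqrt q)\ge1/2$. $\square$

In particular $|a(q)|\le A$ and $1+qa(q)\in[1/2,A]$. It follows that $|\Delta|\le3A$ and $\mu\le\varepsilon/160$.

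**Lemma 5.** *Run one epoch on (5.1) with $\eta\le\varepsilon\mu$, from $w_0=(-1,z^0)$ with $\|z^0\|\le\eta$. Write $w_t=(s,z)$ and $u_t=s+1$, and let $t_1=\lceil160A/\eta\rceil$. There is a constant $\lambda$ such that, with $\ell_t=u_t-\lambda z_1$, the following hold for all $t\ge t_1$:*
$$u_t\ge39A\mu,\qquad \|z\|\le5\varepsilon\eta u_t,\qquad |\ell_t-u_t|\le u_t/100,$$
$$|\ell_{t+1}-\ell_t|\le\eta\ell_t,\qquad \mathbb E[\ell_{t+1}\mid w_0,\dots,w_t]\ge(1+\rho\eta/2)\,\ell_t.$$

*Proof.* Steps 1–3 hold for every realization. At step $t$, abbreviate $u=u_t$, $i=i_t$ and $U=|u|+2A\mu$.

**Step 1: one inner solve.** The gradient estimate satisfies
$$\eta g_t=\big(G,\ \eta\Lambda z+\eta ub_i\big),\qquad G=\eta\big(\mu(u-1)+\langle b_i,z-z^0\rangle\big).$$
Write $y_j=(s^{(j)},z^{(j)})$ and $\phi_j=v^T(y_j-w_t)$. Since $Q=vv^T$,
$$s^{(j)}-s=-G+v_0\hat\phi_j,\qquad z^{(j)}=\Pi(\zeta^{(j)}),\qquad \zeta^{(j)}=(1-\eta\Lambda)z-\eta ub_i+(v_1\hat\phi_j,0).$$
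Here $0\le\eta\Lambda\le1$. Consequently
$$\phi_j=-v_0G+v_1(z_1^{(j)}-z_1)+q_0\hat\phi_j.$$
Let $Y=\sup_{1\le j\le N}\|z^{(j)}\|$, which is finite. Lemma 4 and linearity of this recursion give
$$|\hat\phi_j|\le A(|G|+\|z\|+Y),\qquad |u_{t+1}-u+\nu_N(q_0)G|\le A(\|z\|+Y).\tag{C.1}$$
The first bound, (5.2) and $\varepsilon A\le1/2$ yield
$$Y\le2\varepsilon(\eta|u|+A|G|+2A\|z\|).\tag{C.2}$$

**Step 2: $z$ stays small.** We prove by induction on $t$ that
$$\|z\|\le\eta(4\varepsilon U+2^{-t}).\tag{C.3}$$
This holds at $t=0$. Suppose it holds at step $t$. Since $2\eta\le2\varepsilon\mu\le\varepsilon U$,
$$|G+\eta\mu|\le\eta(\mu U+4\varepsilon\eta U+2\eta)\le2\varepsilon\eta U.$$
Then (C.2) gives $Y\le\eta(3\varepsilon U+2^{-t-1})$. With $E_t=A\eta(9\varepsilon U+2^{1-t})$, (C.1) becomes
$$|\hat\phi_j|\le A\eta\mu+E_t,\qquad |u_{t+1}-u-\nu_N(q_0)\eta\mu|\le E_t.\tag{C.4}$$
In particular $|u_{t+1}-u|\le(\eta+\varepsilon)U\le U/100$. So $U$ decreases by at most one percent, and the bound on $Y$ proves (C.3) at step $t+1$.

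**Step 3: $u$ leaves zero.** We claim that
$$u_t\ge\min\{40A\mu,\ t\eta\mu/4\}-4A\eta(1-2^{-t}).$$
This holds at $t=0$. Assume it at step $t$. If $u_t>48A\mu$, then $u_{t+1}\ge40A\mu$ by Step 2. Otherwise $U\le50A\mu$, because $u_t\ge-4A\eta\ge-A\mu$. Then (C.4), with $\nu_N\ge1/2$ and $450A^2\varepsilon\le1/4$, gives
$$u_{t+1}-u_t\ge\eta\mu/4-2^{1-t}A\eta.$$
In both cases the claim holds at step $t+1$.

For $t\ge t_1$ we therefore have $u\ge39A\mu$, $U\le1.06u$ and $2^{-t}\le\eta\le\varepsilon u/39$. Now (C.3) and (C.4) imply
$$\|z\|\le5\varepsilon\eta u,\qquad |u_{t+1}-u|\le\frac{\eta u}{30},\qquad \|\zeta^{(j)}+\eta ub_i\|\le\frac{\eta u}{10}.\tag{C.5}$$

**Step 4: the drift.** Let $t\ge t_1$. By (C.5) and (5.2), every proximal call within step $t$ acts as the same matrix $J$. It is $\operatorname{diag}(1,\varepsilon,0)$ if $i=1$, and $\operatorname{diag}(1,0,\varepsilon)$ otherwise.

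Put $d=J(w_t-\eta g_t)-w_t$. Then $y_j-w_t=d+Jv\hat\phi_j$ and $\phi_j=v^Td+(v^TJv)\hat\phi_j$. Averaging over $N$ gives the exact formula
$$\mathbb E_N[w_{t+1}-w_t]=d+a(v^TJv)\,(v^Td)\,Jv.\tag{C.6}$$
Here $v^TJv$ equals $q_1$ for $i=1$, and $q_0$ otherwise.

Abbreviate $a_l=a(q_l)$ for $l=0,1$, $\gamma=q_1-q_0=\varepsilon v_1^2$, and $\alpha=1-\varepsilon(1-\eta\Lambda)$. Define
$$\omega=\frac{v_0v_1\Delta}{1+\alpha(1+\gamma a_1)/2},\qquad \lambda=v_0v_1a_0+\frac{\alpha\omega}2.$$
The denominator lies in $[1,2]$, so $|\lambda|\le2A$. The definition of $\Delta$ gives
$$v_0v_1a_1-\lambda(1+\gamma a_1)=\omega.$$

The $s$-coordinate of $d$ is $-G$. Its $z_1$-coordinate is $-\alpha z_1-\frac25\varsigma\varepsilon\eta u$ for $i=1$, and $-z_1$ otherwise. Substituting in (C.6),
$$\mathbb E_N[\ell_{t+1}-\ell_t]=\begin{cases}-(1+q_0a_1-\lambda\varepsilon v_0v_1a_1)G-\alpha\omega z_1+\frac25\varepsilon|\omega|\eta u,&i=1,\\[3pt]-(1+q_0a_0)G+\frac12\alpha\omega z_1,&i=2,3.\end{cases}$$
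Now average over $i$.

- The terms in $z_1$ cancel.
- The term in $|\omega|$ contributes $\frac2{15}\varepsilon|\omega|\eta u\ge\rho\eta u$.
- Both coefficients of $-G$ lie in $[0,2A]$, since the first differs from $1+q_1a_1$ by at most $2\varepsilon A^2$. Also $-G\ge\eta(\mu-\mu u-5\varepsilon\eta u-\eta)\ge-2\eta\mu u$. These terms therefore contribute at least $-4A\mu\eta u=-\rho\eta u/4$.

The total drift is at least $\frac34\rho\eta u$. Finally, $|\lambda z_1|\le\eta u/1000$ for all $t\ge t_1$. Together with (C.5), this gives the three claims about $\ell_t$. $\square$

*Proof of Lemma 2.* Suppose first that
$$\eta\le\varepsilon\mu\qquad\text{and}\qquad m\eta\rho\ge4.\tag{C.7}$$
Let $\mathcal C=\{(s,z):s\ne0,\ \|z\|\le\eta|s|\}$, which contains $x^0$. The iteration on (5.1) commutes with multiplication by any nonzero scalar. So Lemma 5 applies, after rescaling, to every epoch that starts in $\mathcal C$.

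Lemma 5 gives $\mathbb E\ell_t\ge38A\mu(1+\rho\eta/2)^{t-t_1}$ for $t\ge t_1$. By (C.7), $(1+\rho\eta/2)(1-1/m)\ge1$. Hence $\sum_{t\ge t_1}\pi_{t-1}\mathbb Eu_t=\infty$.

If $t\ge t_1$ and $u_t\ge2$, then $|s|\ge u_t/2$ and $w_t\in\mathcal C$. The epoch's output $x^+$ therefore satisfies
$$\mathbb E\big[\|x^+\|\,\mathbf 1\{x^+\in\mathcal C\}\big]=\infty.$$
In particular, it lies in $\mathcal C$ with positive probability. Induction gives $\mathbb E\|x^k\|=\infty$ for all $k\ge1$.

It remains to check the parameters. Take $\Lambda=1$, $L=2\chi$ and $\sigma=L/\kappa$, and note that $\Theta_0=2\chi/(\varepsilon\mu)>1$. If $\Theta\ge\Theta_0$, then $\sigma\le\mu$ and
$$\eta\le h\le\frac1{mh}\le\frac1\Theta\le\varepsilon\mu,\qquad m\eta\rho\ge\frac{\Theta\rho}{2\chi}\ge\frac{16A}\varepsilon\ge4.\qquad\square$$

*Proof of Theorem 2.* Theorem 1 shows that geometric laws, including $N=1$, are safe.

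For Type I, $a(q)=\sum_{l\ge0}c_lq^l$ with $c_l=\mathbb P(N>l+1)$. If (4.1) holds on $(0,\bar q)$, then $(l+1)c_{l+1}=\sum_{i=0}^lc_ic_{l-i}$. This forces $c_l=c_0^{l+1}$, so $N$ is geometric. For Type II with $p\ge2$, $a$ is a polynomial with $a(0)\ge1$, and comparing degrees rules out (4.1).

Every remaining solver thus has $a'(q_0)\ne a(q_0)^2$ for some $q_0\in(0,\bar q)$. As $\varepsilon\to0$, the ratio $\Delta/(q_1-q_0)$ tends to $a'(q_0)-a(q_0)^2$. Fix a small $\varepsilon$ with $\Delta\ne0$, and use (5.1) with $\Lambda=1/\mu$. As $m\to\infty$ we have $\eta\to0$ and $m\eta\to\infty$. So (C.7) eventually holds, and the expectations are infinite.

For the probability bound, consider $\ln\ell_t$ for $t\ge t_1$. Its increments are bounded by $2\eta$ in absolute value. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, their conditional means are at least $\rho\eta/2-\eta^2\ge\rho\eta/4$. Chebyshev's inequality for the martingale part gives
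$$\mathbb P\big(\ell_{t_1+j}<38A\mu\,e^{j\rho\eta/8}\big)\le\frac{256}{j\rho^2}.$$
Choose $K>0$ with $38A\mu\,e^{K\rho/8}\ge1.01(\Gamma+1)$. The epoch has fewer than $t_1+K/\eta$ steps with probability at most $(t_1+K/\eta)/m$. So, outside an event of probability at most
$$\frac{t_1+K/\eta}m+\frac{256\eta}{K\rho^2},$$
the epoch ends in $\mathcal C$ and multiplies $|s|$ by at least $\Gamma$. This bound is uniform over starting points in $\mathcal C$, tends to zero as $m\to\infty$, and also covers epochs of length exactly $m$. Iterating over $k$ epochs completes the proof. $\square$

## D. Proof of Theorem 3

All norms in this appendix are $M$-norms. Within an epoch, let $\bar w_0$ and $e_0$ be the last exact solution and error of the preceding epoch. In the first epoch, put $\bar w_0=x^0$ and $e_0=0$. Set
$$b=\eta\sigma+\frac1m,\qquad \lambda=\frac{\eta\sigma}{10b},\qquad u=(1-\lambda)\bar w_0+\lambda x^*.$$
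The hypotheses give $b\le1/6$, $c\le1/16$, $ch\le b/16$ and $4h^2\le b/8$. Define
$$\Phi_t=\mathbb E\big[2\eta(F(\bar w_t)-F^*)+\|e_t\|^2\big],\qquad W=2\eta\,\mathbb E[F(u)-F^*],$$
$$S_t=\mathbb E\|\bar w_{t+1}-w_t\|^2,\qquad V_t=\mathbb E\|w_t-u\|^2,\qquad R_t=\mathbb E\|w_t-w_0\|^2.$$

**One step.** Lemma 3 concerns a single step from an arbitrary $w_t$. We apply it twice to the exact solution $\bar w_{t+1}$, with $p=\infty$ and $\alpha=1/4$, so that $1-h-\alpha\ge1/2$.

With comparison point $\bar w_t$, and using $\mathbb E\|e_{t+1}\|^2\le S_t/8$, it gives
$$S_t\le4(\Phi_t-\Phi_{t+1})+16h^2R_t.\tag{D.1}$$
Next, (4.2) and the Cauchy–Schwarz inequality imply
$$V_{t+1}\le\mathbb E\|\bar w_{t+1}-u\|^2+2c\sqrt{S_tV_t}+(2c+\tfrac18)S_t.$$
With comparison point $u$, and using $2c+\frac14\le\frac12$, Lemma 3 therefore gives
$$\Phi_{t+1}-W\le(1-\eta\sigma)V_t-V_{t+1}+2c\sqrt{S_tV_t}+4h^2R_t.\tag{D.2}$$
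By Young's inequality and (D.1),
$$2c\sqrt{S_tV_t}\le\frac b2V_t+\frac{2c^2}bS_t\le\frac b2V_t+\frac{8c^2}b(\Phi_t-\Phi_{t+1})+\frac b8R_t.$$
Insert this in (D.2) and use $R_t\le2V_t+2V_0$. With $\vartheta=8c^2/(mb)\le1/32$, we obtain
$$\Phi_{t+1}-W\le\Big(1+\frac1m\Big)V_t-V_{t+1}+\vartheta m(\Phi_t-\Phi_{t+1})+\frac b2V_0.\tag{D.3}$$

**One epoch.** Multiply (D.3) by $\pi_t$ and sum over $0\le t\le T$. Since $(1+\frac1m)\pi_t\le\pi_{t-1}$, the first two terms on the right sum to at most $2V_0/m$. Since $\pi_t-\pi_{t+1}=\pi_t/m$, the third sums to at most $\vartheta(\Phi_0-\sum_{t\le T}\pi_t\Phi_{t+1})$. Letting $T\to\infty$, the quantity $\Phi^+=\sum_t\pi_t\Phi_{t+1}$ satisfies
$$(1+\vartheta)\Phi^+\le W+\tfrac52bV_0+\vartheta\Phi_0.$$

Let $H=\mathbb E[F(\bar w_0)-F^*]$. Convexity gives $W\le2\eta(1-\lambda)H$, and strong convexity gives $V_0\le2\mathbb E\|e_0\|^2+4\lambda^2H/\sigma$. Therefore
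$$W+\tfrac52bV_0\le2\eta(1-\lambda/2)H+5b\,\mathbb E\|e_0\|^2\le(1-\lambda/2)\Phi_0.$$
It follows that $\Phi^+\le(1-\frac{\eta\sigma}{21b})\Phi_0$.

The value $\Phi^+$ is the next epoch's $\Phi_0$. Finally, $\mathbb E\|w_0-x^*\|^2\le\frac4\sigma\cdot\frac{\Phi_0}{2\eta}$, because $\eta\sigma\le1$. $\square$

## E. Proof of Theorem 4

**Part 1.** Euclidean contraction gives $\|y_p-\bar w\|_M\le\sqrt\chi\,\bar q^{\,p}\|w-\bar w\|_M$. This proves the positive claim.

For the negative claim, regard the solver as Type I, so that $A=\chi$ and $a(q)=\sum_{l=0}^{p-2}q^l$. Comparing coefficients gives $a^2-a'\ge(p-1)q^{p-2}$. Since $a$ is nondecreasing and $1\le a\le\chi$,
$$|\Delta|=a(q_0)a(q_1)\int_{q_0}^{q_1}\frac{a^2-a'}{a^2}\,dq\ge\frac{(q_1-q_0)(p-1)q_0^{p-2}}\chi.$$
Take $q_0=\bar q(1-1/p)$ and $\varepsilon=10^{-4}\chi^{-2}$. Then
$$|\Delta|\ge\frac{\varepsilon\bar q^{\,p-1}}{6\chi},\qquad \sqrt{q_0(\bar q-q_0)}\ge\frac{\bar q}{\sqrt{2p}}.$$
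Hence $\Theta_0\le10^{16}\chi^9\sqrt p\,\bar q^{-p}$, and Lemma 2 applies.

**Part 2, upper bound.** Let $\Psi$ be $\eta$ times the objective in (3.1). Its smooth part has a 1-Lipschitz gradient. By Theorem 4.4 of Beck and Teboulle (2009), $j$ steps of FISTA give
$$\Psi(y_j)-\Psi(\bar w)\le\frac{2\|y_0-\bar w\|^2}{(j+1)^2}.$$
The left side is at least $\frac12\|y_j-\bar w\|_M^2$, and $\|y_0-\bar w\|^2\le\chi\|y_0-\bar w\|_M^2$. So each cycle of $\lceil8\sqrt\chi\rceil$ steps divides the $M$-distance to $\bar w$ by at least four.

**Part 2, lower bound.** We show that (4.1) is violated at $q=1$, and transfer the violation to $[0,\bar q]$.

At $q=1$, the recursion $\phi_j=c_j+\hat\phi_j$ reads
$$\phi_j-\phi_{j-1}=c_j+\beta_j(\phi_{j-1}-\phi_{j-2}).$$
Nonnegative forcing thus produces a nondecreasing sequence. In particular $\hat\nu_j(1)=\nu_j(1)-1$ is nondecreasing in $j$, and $a(1)\ge p-1\ge1$.

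The sequence $\phi_j=a(1)\nu_j(1)-\nu_j'(1)$ has forcing $a(1)-\hat\nu_j(1)$, which is nonnegative for $j\le p$. Hence
$$a(1)^2-a'(1)=\hat\phi_p\ge\phi_1=a(1)\ge1.$$

The polynomial $q(\bar q-q)(a'-a^2)$ has degree at most $2p$, and its absolute value at $q=1$ is at least $1/\chi$. Let $B$ be its maximum absolute value on $[0,\bar q]$, attained at $q_0\in(0,\bar q)$.

By the extremal property of Chebyshev polynomials, a polynomial of degree $l$ bounded by $B$ on $[-1,1]$ is bounded by $B(x+\sqrt{x^2-1})^l$ at $x>1$. After rescaling the interval, this gives, for $\chi\ge2$,
$$B\ge\frac1\chi\Big(\frac{\sqrt\chi-1}{\sqrt\chi+1}\Big)^{2p}\ge\frac1\chi\,e^{-8p/\sqrt\chi}.$$

Differentiating the recursion for $\nu_j$ and using Lemma 4 gives $|a'|\le A^2$ and $|a''|\le2A^3$ on $[0,\bar q]$. Put $H=|a'(q_0)-a(q_0)^2|$, so that $4B\le H\le2A^2$. Choose $\varepsilon=10^{-4}A^{-4}B$, which is allowed in Lemma 2. With $\gamma=q_1-q_0$, Taylor's theorem yields
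$$|\Delta|\ge\gamma H-2\gamma^2A^3\ge\gamma H/2.$$
Consequently
$$\sqrt{q_0(\bar q-q_0)}\,|\Delta|\ge\frac{\varepsilon q_0^2(\bar q-q_0)^2H}2=\frac{\varepsilon B^2}{2H}\ge\frac{\varepsilon B^2}{4A^2},$$
and $\Theta_0\le10^{16}\chi A^{15}B^{-5}$. Using $A=3p\sqrt\chi$ and $\ln(p/\sqrt\chi)\le p/\sqrt\chi$, we get
$$\ln\Theta_0\le54+21\ln\chi+55p/\sqrt\chi.$$
Lemma 2 now gives the claim.

**Part 3.** Let $C=4\cdot10^{19}$, and choose $\chi$ so that $\bar q^2=C/(4\Theta)\le1/4$. Then $\chi\le2$, and part 1 shows that $p=2$ fails. Its relative error is at most $\sqrt2\,\bar q^2\le\min\{C/\Theta,\,8^{-1/2}\}$, so (4.2) holds.

To verify Remark 2, note that
$$0\in\eta\,\partial\psi(y_2)+M(y_2-w)+\eta g+Q(y_2-y_1).$$
Contraction gives $\|y_2-y_1\|\le\bar q\|y_1-w\|$, and hence $\|y_1-w\|\le\chi\|y_2-w\|$. The residual therefore satisfies
$$\|Q(y_2-y_1)\|_{M^{-1}}\le\chi^2\bar q^2\|y_2-w\|_M\le\frac C\Theta\|y_2-w\|_M.\qquad\square$$
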